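# Shared Seeds Need 2Δ Colors: A Sharp Threshold for Local Implementations of Glauber Dynamics on High-Girth Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

A proof of *expected sensitivity* couples two runs of a probabilistic program. The coupling may inspect both states, or it may simply give both runs the same random seed. The second kind is the one used by coupling from the past. Its success depends on how the program turns seeds into samples, so one may hope to imitate any good coupling by rewriting the sampler.

We determine how far local rewriting can go for the Glauber dynamics on $q$-colorings. An implementation is *local* if the new color of a vertex is a function of a fresh seed and the colors in its closed neighborhood. Consider $\Delta$-regular expanders of sufficiently large degree and girth. For $\Delta+2\le q\le(2-\varepsilon)\Delta$, *every* local implementation keeps two typical runs at linear distance for exponentially many steps. For $q\ge(2+\varepsilon)\Delta$, the textbook implementations merge any two runs in $O(n\log n)$ steps. Both results hold for Metropolis and for heat-bath updates.

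The classical bound $2\Delta$ is therefore the exact asymptotic limit of local shared-seed arguments on these graphs, although state-dependent couplings of the heat-bath dynamics succeed down to about $1.489\Delta$. The lower bound builds, from an arbitrary local implementation, a distance on colorings that grows in expectation.

## 1 Introduction

*Coupling* compares two runs of a probabilistic program by placing them on one probability space. Barthe, Espitau, Grégoire, Hsu and Strub [3] define *expected sensitivity* by averaging a distance over such a coupling. Their logic $\mathbb E$pRHL builds the coupling one instruction at a time, by choosing a bijection between the samples of the two runs.

Their case studies use this freedom in two ways. For the stochastic gradient method the bijection is the identity, so the runs *share a seed*. For the Glauber dynamics with $q>2\Delta$ colors, the bijection swaps two colors that it finds by comparing the two states.

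Is it really necessary to compare states? The failure of a shared seed for one program text does not settle the matter, because the same distribution can be sampled in many ways. We answer the question for all local samplers at once.

### 1.1 Local Implementations

Let $G$ be a $\Delta$-regular graph with vertex set $V$, and let $n=|V|$. A color is *free* at $u$ in the coloring $x$ if no neighbor of $u$ has it. Write $F_x(u)$ for the set of free colors. A step of the Glauber dynamics picks a uniform vertex $u$ and updates it in one of two ways.

- *Metropolis*, the version in [3]: propose a uniform color, and adopt it if it is free.
- *Heat-bath*: adopt a uniform free color.

Both preserve the uniform distribution on proper colorings.

**Definition 1.1.** A *local implementation* consists of a probability space of seeds and, for each vertex $u$, a measurable function $\phi_u(\omega,r)$. Its arguments are the colors $\omega$ on the closed neighborhood $N[u]$ and a seed $r$. For every $\omega$, the color $\phi_u(\omega,r)$ must have the distribution prescribed by the update.

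A step of the program draws $u$ and a fresh seed $r$, and sets $x_u\leftarrow\phi_u(x|_{N[u]},r)$. Two runs share a seed if they use the same $u$ and $r$ at every step. The functions $\phi_u$ may differ between vertices, depend on the whole graph, treat colors asymmetrically, and be arbitrarily expensive.

**Example 1.2 (Plain implementations).** For Metropolis, let the seed be the proposed color. For heat-bath, let the seed be a uniform ordering of the colors, and take the first free one. A direct one-step calculation shows that these contract the Hamming distance when $q>3\Delta$.

### 1.2 The Threshold

A *unique neighbor* of a set $S$ is a vertex outside $S$ with exactly one neighbor in $S$.

**Definition 1.3.** A $\Delta$-regular graph is an *expander* if:

1. all adjacency eigenvalues except the top one have absolute value at most $3\sqrt\Delta$;
2. every set $S$ with $|S|\le n/\Delta^3$ has at least $(\Delta-12)|S|$ unique neighbors.

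For large fixed $\Delta$ and any fixed $g$, almost all large $\Delta$-regular graphs of girth at least $g$ are expanders (Appendix A).

**Theorem 1.4.** For every $\varepsilon\in(0,1)$ and every sufficiently large $\Delta$, there are $g,n_0,C,c>0$ with the following property. Let $G$ be $\Delta$-regular, with $n\ge n_0$ vertices and girth at least $g$. Use either update rule.

**(a)** Suppose that $G$ is an expander and $\Delta+2\le q\le(2-\varepsilon)\Delta$. Take any local implementation, and start two runs with a shared seed from independent uniform proper colorings. With probability at least $1-e^{-cn}$, they differ on at least $n/\Delta^4$ vertices at every time $t\le e^{cn}$.

**(b)** Suppose that $q\ge(2+\varepsilon)\Delta$, and take the plain implementation with a shared seed. Any two runs have merged after $Cn\ln n$ steps with probability at least $1-1/n$. With the same probability, the runs from all initial colorings have merged after $Cn^2\ln q$ steps.

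Part (a) concerns a fixed implementation that reads only $N[u]$. It does not cover samplers that read more of the coloring, or that are chosen adaptively from earlier seeds.

### 1.3 Applications

**Program logics.** No choice of distance rescues a shared-seed contraction proof below $2\Delta$.

**Corollary 1.5.** In the setting of Theorem 1.4(a), let $\mathfrak d$ be a function on pairs of proper colorings, with values in $[0,\mathfrak d_{\max}]$ and at least $1$ off the diagonal. If one shared-seed step satisfies $\mathbb E[\mathfrak d(x',y')]\le(1-\kappa)\mathfrak d(x,y)$ for all $x,y$, then $\kappa\le2e^{-cn}\ln(2\mathfrak d_{\max})$.

*Proof.* At $t=\lfloor e^{cn}\rfloor$ the runs differ with probability at least $1/2$. Hence $(1-\kappa)^t\mathfrak d_{\max}\ge1/2$. ∎

**Coupling from the past.** With a fixed update function, the algorithm of Propp and Wilson [23] waits until a composition of independent random updates is constant. Backward and forward compositions have the same law. In the setting of part (a), the algorithm therefore needs exponential time for every local update function, however coalescence is detected. Part (b) bounds the coalescence time above the threshold, but does not provide an efficient way to detect coalescence.

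**Separating the two kinds of coupling.** On graphs of large degree and girth, state-dependent couplings of the heat-bath dynamics succeed once $q/\Delta$ exceeds a constant close to $1.489$ [22, 12]. Between this constant and $2$, they are exponentially faster than every local shared-seed coupling on our expanders.

### 1.4 Outline and Core Contributions

After an informal example (§2), the paper develops the following.

- A transformer that turns a local implementation into a sequence of distances on colors (§3).
- A proof that no local implementation can imitate the color swap, except on a sparse set of color pairs (§4).
- An expanding distance on colorings, which gives the exponential lower bound (§5).
- A matching analysis of the plain implementations (§6).

Related work and open questions are in §7 and §8.

## 2 The Fate of One Disagreement

This section is motivation only. Put $\lambda=\Delta/q$ and $p=e^{-\lambda}$. In a typical coloring of a high-girth graph, a given color is free at a given vertex with probability about $p$.

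Suppose that two Metropolis runs differ only at $v$, where they have colors $a$ and $b$. Measure time in units of $n$ steps. The disagreement heals at rate $p$. A neighbor $u$ of $v$ may take $b$ in the first run only, or $a$ in the second run only.

Under the plain implementation these are different seeds. New disagreements appear at rate $2\lambda p$, which balances healing at $q=2\Delta$. The color swap makes the two events coincide whenever both are possible. This lowers the rate to $\lambda(2p-p^2)$, which balances healing at $q\approx1.489\Delta$.

A local implementation can imitate the swap for some pairs $(a,b)$. For instance, group the colors in twos, and let the seed choose a group and a bit. If both colors of the group are free, the bit selects one. If only one is free, take it when the bit is $0$. This acts like the swap whenever $\{a,b\}$ is a group.

More elaborate implementations could steer disagreements toward such cheap pairs. They could also route the change from $b$ to $a$ through intermediate colors. A lower bound must therefore weigh each disagreement according to the implementation at hand.

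The obstruction is that $\phi_u$ is a *function* of the neighborhood. If we change the neighborhood along a cycle, every seed must return to its original color. We use two kinds of cycles. Cycles in the color of one neighbor rule out direct swaps. Squares formed by changing two neighbors rule out routing through a small set of popular colors.

## 3 Distances from Implementations

### 3.1 Mathematical Preliminaries

**Conventions.** We keep $\lambda=\Delta/q$ and $p=e^{-\lambda}$, and put $L=\ln q$. Unless stated otherwise, constants depend only on $\varepsilon$. The symbol $o(1)$ refers to $\Delta\to\infty$, uniformly in $q$, the graph and the implementation. From the paragraph on contexts through §5, we work in the setting of Theorem 1.4(a), so that $0.36<p<0.61$.

**The tree law.** The *tree law* on the ball of radius two around $v$ gives $v$ a uniform color. Each child then independently receives a uniform color different from its parent's.

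Jonasson [19] proved that proper $q$-colorings of the infinite $\Delta$-regular tree have a unique Gibbs measure when $q\ge\Delta+1$. By compactness, uniqueness makes the marginals on a fixed ball converge uniformly over boundary conditions. This gives the following.

**Fact 3.1.** For $q\ge\Delta+1$ there is $R=R(\Delta,q)\ge3$ with the following property. Let $G$ have girth at least $2R+2$, and condition a uniform proper coloring on all colors at distance at least $R$ from $v$. Then every event on the ball of radius two around $v$ has at most twice its probability under the tree law.

We choose $g$ so that this applies to all $q$ with $\Delta+2\le q\le4\Delta$.

**Contexts.** A *context* at $u$ is a tuple $\omega=(z,(\omega_v)_{v\in N(u)})$ with every $\omega_v\ne z$. Here $z$ is the color of $u$. In a *random context*, $z$ is uniform and the $\omega_v$ are independent and uniform on $[q]\setminus\{z\}$.

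Write $\omega[v\mapsto b]$ for the result of changing one coordinate. If $b=z$, substitute $z+1 \bmod q$ instead, so that the notation always denotes a context.

A context is *regular* if its number of free colors is within $q/L$ of $pq$. By the bounded differences inequality, a random context is regular with probability $1-o(1)$, even after fixing $z$ and one coordinate.

**Seeds.** Let $m=1$ for Metropolis and $m=1/p$ for heat-bath. Let $\rho$ be the law of the seed multiplied by $q/m$. Its total mass is at most $q$. The *cell* of a color $c$ in a context $\omega$ is $\{r:\phi_u(\omega,r)=c\}$. We ignore null sets of seeds.

For $c\ne z$, the cell is null if $c$ is not free. In a regular context, the cells of all free colors $c\ne z$ have the same mass, which is $1+o(1)$. This mass differs by $O(1/q)$ between two regular contexts that differ in one coordinate $\omega_v$.

### 3.2 A Distance Transformer

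A *distance* is a family $d=(d_v)_{v\in V}$ of metrics on $[q]$. For two contexts at $u$, put
$$\operatorname{cost}_d(u,\omega,\omega')=\int d_u\big(\phi_u(\omega,r),\phi_u(\omega',r)\big)\,d\rho(r).$$
The expected distance at $u$ after a shared-seed update of $u$ is $m/q$ times this cost.

Fix the constants
$$\beta=\Big(\frac2{2-\varepsilon}\Big)^{1/3},\qquad \sigma=\frac{1-1/\beta}{10},\qquad j=\lceil25\log_\beta2\rceil,\qquad I=j+5,\qquad M=\frac{2\beta^I}\sigma .$$
Let $\theta=\beta^2/(2p)$. Since $2\lambda\ge\beta^3$, we have
$$\lambda/\theta\ge\beta p. \tag{1}$$
Let $\psi(t)=\min(t,M)+t/L^4$. The small linear term records rare contexts of very large cost. Define
$$(\mathcal Td)_v(a,b)=\min\Big\{M,\ \frac\theta\Delta\sum_{u\in N(v)}\mathbb E_\omega\,\psi\big(\operatorname{cost}_d(u,\omega[v\mapsto a],\omega[v\mapsto b])\big)\Big\},$$
where $\omega$ is a random context at $u$. Let $d^0_v(a,b)=\mathbf 1[a\ne b]$ and $d^{i+1}=\mathcal Td^i$.

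**Lemma 3.2.** For $i\le I$, the family $d^i$ is a distance, and $4^{-i}\le d^i_v(a,b)\le M$ whenever $a\ne b$.

*Proof.* We use induction on $i$. The cost is a pseudometric in $(a,b)$. Pseudometrics are preserved by averaging, and by nondecreasing concave functions that vanish at zero.

For the lower bound, with probability $p-o(1)$ we have $z\notin\{a,b\}$, the context $\omega[v\mapsto a]$ is regular, and $b$ is free in it. The cell of $b$ then has mass $1+o(1)$ in this context and is null in $\omega[v\mapsto b]$. So the cost is at least $(1-o(1))4^{-i}$. Since $\theta p\ge1/2$, we get $d^{i+1}_v(a,b)\ge4^{-i-1}$. ∎

## 4 Almost Every Disagreement Grows

We now show that $d^i\ge\beta^i$ outside a sparse set of color pairs. A family $\mathcal E=(\mathcal E_v)$ of graphs on $[q]$ will be viewed as one graph on the nodes $V\times[q]$.

**Definition 4.1.** For $C\ge1$, the graph $\mathcal E$ is *$C$-sparse* if, for every $s\ge L$, one can delete at most $nq/s$ nodes so that the remaining maximum degree is at most $s^C$.

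**Proposition 4.2.** For each $i\le j$ there is a constant $C_i$ such that the pairs $a\ne b$ with $d^i_v(a,b)<\beta^i$ form a $C_i$-sparse graph.

For $i=0$ this graph is empty. The rest of the section proves the inductive step. Write $d=d^i$ and $A=\beta^i$. Assume that $\mathcal E=\{d<A\}$ is $C$-sparse, and let $\mathcal E'=\{\mathcal Td<\beta A\}$.

### 4.1 Moves

Put $K=2\cdot4^iA/\sigma$ and $\ell=\lceil K/\sigma\rceil$. Given $s\ge L$, define
$$s_0=s^2,\qquad N_t=(s_t^C+1)^\ell,\qquad s_{t+1}=N_t^2s^{11},\qquad k=\lceil N_\ell^2s^8\rceil .$$
Since $\ell$ is constant, $k\le s^{C'}$ for a constant $C'$. It suffices to reduce the maximum degree of $\mathcal E'$ to $k$ by deleting at most $nq/s$ nodes. We may assume $k<q$. All $o(1)$ terms below are uniform in $s$.

Let $\Gamma$ be a maximal subgraph of $\mathcal E'$ of maximum degree at most $k$. Delete the nodes whose degree in $\Gamma$ equals $k$. By maximality, every remaining edge of $\mathcal E'$ belongs to $\Gamma$. We are therefore done unless more than $nq/s$ nodes were deleted. In that case $\Gamma$ has at least $knq/s$ directed edges, and we derive a contradiction.

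A *move* from a context $\omega$ at $u$ changes one coordinate $\omega_v=a$ to a color $b\ne z$ with $\{a,b\}\in\Gamma_v$. Call the result $\omega'$. Define a measure $\mu$ on moves by
$$\int F\,d\mu=\frac1{nqk}\sum_u\mathbb E_\omega\sum_{\text{moves from }\omega}F .$$
This measure is invariant under reversing a move. Its total mass is at most $\lambda\le1$ and at least
$$\frac{\lambda(q-2)}{(q-1)s}\ge\frac1{3s}.$$
In this section, $\mathbb P$ and unsubscripted $\mathbb E$ refer to the normalization of $\mu$. For $F\ge0$,
$$\int F\,d\mu\ \le\ \mathbb EF\ \le\ 3s\int F\,d\mu. \tag{2}$$
Under $\mathbb P$, the triple $(v,a,b)$ is a uniform directed edge of $\Gamma$. The vertex $u$ is uniform in $N(v)$, and $z$ is uniform outside $\{a,b\}$. The other coordinates are independent and uniform on $[q]\setminus\{z\}$.

A seed *jumps* under a move if $\phi_u(\omega,r)\ne\phi_u(\omega',r)$. The jump is *long* if these two colors are not adjacent in $\mathcal E_u$. Let $J$ be the mass of seeds that jump, and $J_{\rm long}$ the mass that make long jumps. The cost of the move is at least $4^{-i}J$ and at least $AJ_{\rm long}$.

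Because $\Gamma\subseteq\mathcal E'$ and $\beta A<M$,
$$\mathbb E\,\psi(\operatorname{cost}_d)\le\frac q{q-2}\cdot\frac{2pA}\beta\le2A .$$
Using $M\ge2A/\sigma$, we obtain
$$\mathbb E\min(J_{\rm long},2)\le\frac{2p}\beta+o(1),\qquad \mathbb P(J>K)\le\sigma,\qquad \mathbb EJ\le L^5. \tag{3}$$
We will contradict the first inequality.

### 4.2 The Colors Near a Given Color

Apply sparsity at the scales $s_0,\dots,s_\ell$, and replace each deleted set by its union with the later ones. This gives sets $H_0\supseteq\dots\supseteq H_\ell$ such that $|H_t|\le2nq/s_t$ and $\mathcal E-H_t$ has maximum degree at most $s_t^C$. When $u$ is understood, we write $c\in H_t$ for $(u,c)\in H_t$.

At a vertex $u$, define $B_0(b)=\{b\}\setminus H_0$ and
$$B_{t+1}(b)=B_t(b)\cup\{c\notin H_{t+1}: c\text{ has an }\mathcal E_u\text{-neighbor in }B_t(b)\}.$$
The set $B_t(b)$ lies within distance $t$ of $b$ in $\mathcal E_u-H_t$. Hence
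$$|B_t(b)|\le N_t,\qquad |\{b:c\in B_t(b)\}|\le N_t\quad\text{for every }c. \tag{4}$$

Call a move *clean* if:

- both contexts are regular;
- none of $a,b,z$ is in $H_0$;
- $a,z\notin B_\ell(b)$ and $b,z\notin B_\ell(a)$.

The reverse of a clean move is clean.

A random move is clean with probability $1-o(1)$. Indeed, $a$ and $z$ are uniform in a random context, and there are at most $k$ moves per coordinate. So the events $a\in H_0$ and $z\in H_0$ each have $\mu$-measure at most $2/s_0$. The event $b\in B_\ell(a)$ has $\mu$-measure at most $N_\ell/k$. By (2) and reversal, these events and their reverses have probability $o(1)$. Finally, $\mathbb P(z\in B_\ell(b))\le N_\ell/(q-2)=o(1)$, because $q>k$, and likewise for $B_\ell(a)$.

### 4.3 Two Cycle Arguments

The first lemma says that seeds near $b$ rarely escape into the deleted colors. For $t<\ell$, let
$$h_t=\rho\{r:\phi_u(\omega,r)\in B_t(b),\ \phi_u(\omega',r)\in H_{t+1}\}.$$

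**Lemma 4.3 (Squares).** $\mathbb E[h_t\mathbf 1_{\rm clean}]=o(1)$.

*Proof.* Put $N=N_t$ and $Q=N^2s^9$. At a vertex $u$, define
$$\operatorname{vol}(\omega,r)=\frac1k\,\#\{\text{moves from }\omega\text{ under which }r\text{ jumps}\},$$
$$\operatorname{load}(\omega,c)=\#\{v\in N(u):c\in B_t(\omega_v)\}.$$
Consider a clean move and a seed $r$ counted by $h_t$, and let $c=\phi_u(\omega,r)$. Neither $c$ nor $\phi_u(\omega',r)$ equals $z$, so both cells have mass at most $2$. We split $\int h_t\mathbf 1_{\rm clean}\,d\mu$ into three contributions.

*Case 1: $\operatorname{vol}(\omega,r)>Q$.* For regular $\omega$ and $c\ne z$, let $\pi(\omega,c)\le2$ be the mass of seeds in the cell of $c$ with $\operatorname{vol}>Q$. Put $\pi=0$ otherwise. By (2), (3) and Markov's inequality,
$$\frac1{nq}\sum_u\mathbb E_\omega\sum_c\pi(\omega,c)\le\frac1Q\int J\,d\mu\le\frac{L^5}Q .$$
Let $\iota(\omega,c)$ be $1/k$ times the number of moves from $\omega$ with $c\in B_t(b)$. Given $z$, this is a sum of $\Delta$ independent variables in $[0,1]$. By (4), each has mean at most $N/(q-1)$. Hence $\mathbb E_\omega\iota^2\le2N^2$. By Cauchy–Schwarz, this case contributes at most
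$$\frac1{nq}\sum_u\mathbb E_\omega\sum_c\pi(\omega,c)\,\iota(\omega,c)\le2N\sqrt{L^5/Q}\le\frac2{s^2}.$$

*Case 2: $\operatorname{load}(\omega',c)>Q$.* Condition on $u,v,a,b,z$. For each $c\in B_t(b)$, the load has mean at most $1+N$. By Markov's inequality and (2), this case contributes at most $2N(N+1)/Q\le4/s^9$.

*Case 3: both quantities are at most $Q$.* Reverse the moves. Fix $u$, $\omega'$ and $r$. Let $\mathcal S$ be the set of moves from $\omega'$ whose coordinate $v$, result $\omega$ and color $c=\phi_u(\omega,r)$ satisfy
$$c\in B_t(\omega'_v),\qquad \operatorname{vol}(\omega,r)\le Q,\qquad \operatorname{load}(\omega',c)\le Q .$$
By the load bound, each move of $\mathcal S$ shares its coordinate or its color with at most $Qk$ moves of $\mathcal S$.

Take two moves of $\mathcal S$ that share neither. They commute. After both have been made, the color of $r$ differs from at least one of their two colors. So in one of the two orders, the second move makes $r$ jump.

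By the bound on $\operatorname{vol}$, each first move has at most $Qk$ such second moves. Counting ordered pairs gives
$$|\mathcal S|\,(|\mathcal S|-Qk)\le2|\mathcal S|\,Qk,$$
and so $|\mathcal S|\le3Qk$. Now integrate over regular $\omega'$ and over the seeds with $\phi_u(\omega',r)\in H_{t+1}\setminus\{z\}$. This case contributes at most
$$\frac{2|H_{t+1}|}{nq}\cdot3Q\le\frac{12Q}{s_{t+1}}=\frac{12}{s^2}.$$

The three contributions total at most $15/s^2$. By (2), the expectation is at most $45/s=o(1)$. ∎

The second lemma says that seeds rarely jump directly from near $b$ to near $a$. Let $Z$ be the mass of jumping seeds with
$$\phi_u(\omega,r)\in B_\ell(b)\quad\text{and}\quad\phi_u(\omega',r)\in B_\ell(a).$$
Put $\kappa=N_\ell^2s^6$. An edge of a graph is *weak* if it belongs to a cut with fewer than $\kappa$ edges. A move is *strong* if $\{a,b\}$ is not weak in $\Gamma_v-z$.

**Lemma 4.4 (Cuts).** A random move is strong with probability $1-o(1)$, and $\mathbb E[Z\mathbf 1_{\rm strong}]=o(1)$.

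*Proof.* A graph on at most $q$ nodes has at most $\kappa q$ weak edges. To see this, repeatedly split a component by deleting a cut with fewer than $\kappa$ edges. There are fewer than $q$ rounds. No weak edge survives, since its cut would split the component containing it. Thus the moves that are not strong have $\mu$-measure at most $3\kappa/k$, and probability at most $9/s$.

Now fix $u,v,r$ and all of the context except $\omega_v$. Label each node $a$ of $\Gamma_v-z$ by $\chi(a)=\phi_u(\omega[v\mapsto a],r)$. A directed edge $(a,b)$ contributes to $Z$ exactly when
$$\chi(a)\ne\chi(b),\qquad \chi(a)\in B_\ell(b),\qquad \chi(b)\in B_\ell(a).$$
For a given label $c$, at most $N_\ell^2$ such edges have $\chi(a)=c$. Indeed, (4) leaves at most $N_\ell$ choices for $b$, and then at most $N_\ell$ choices for $a$.

If one of these edges is not weak, then at least $\kappa$ edges leave $\chi^{-1}(c)$, and $r$ jumps along each of them. Summing over $c$ and integrating gives
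$$\mathbb E[Z\mathbf 1_{\rm strong}]\le\frac{N_\ell^2}\kappa\,\mathbb EJ\le\frac1s. \qquad∎$$

### 4.4 Completing the Induction

*Proof of Proposition 4.2.* Take a clean, strong move with $J\le K$, and suppose that $b$ is free in $\omega$. The move destroys the cell of $b$. Every other color of $B_t(b)$ is free in both contexts or in neither, and its cell changes mass by $O(1/q)$. Since $N_\ell/q=o(1)$, for every $t<\ell$ the seeds that jump out of $B_t(b)$ have mass at least $1-o(1)$.

Such a jump is long, or lands in $H_{t+1}$, or lands in $B_{t+1}(b)\setminus B_t(b)$. These last sets are disjoint as $t$ varies. So for some $t$, the third kind has mass at most $K/\ell\le\sigma$. With $h=\sum_{t<\ell}h_t$, the long jumps starting in $B_\ell(b)$ therefore have mass at least $1-\sigma-h-o(1)$.

Apply the same argument to the reverse move, and call its escape mass $h'$. If $a$ is free in $\omega'$, the long jumps ending in $B_\ell(a)$ have mass at least $1-\sigma-h'-o(1)$. The two sets of seeds overlap in mass at most $Z$. Hence
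$$\min(J_{\rm long},2)\ge\mathbf 1[b\text{ free in }\omega]+\mathbf 1[a\text{ free in }\omega']-2\sigma-h-h'-Z-o(1).$$

Each indicator has mean $p+o(1)$, and the excluded moves have probability at most $\sigma+o(1)$. Lemmas 4.3 and 4.4 give
$$\mathbb E\min(J_{\rm long},2)\ge2p-4\sigma-o(1).$$
This contradicts (3), because $2p-2p/\beta=20p\sigma>7\sigma$. ∎

## 5 An Expanding Distance on Colorings

### 5.1 From Almost All Pairs to All Pairs

Cheap disagreements cannot stay cheap. The triangle inequality forces them to create expensive ones.

**Lemma 5.1.** Outside an *exceptional* set of at most $n/\Delta^4$ vertices, $d^I_v(a,b)\ge1$ for all $a\ne b$.

*Proof.* Call $u$ *$A$-wide* for $d$ if, for every $b$, at most $q/100$ colors $c$ satisfy $d_u(b,c)<A/2$.

For $d=d^j$ and $A=\beta^j$, these colors form a clique in the graph of Proposition 4.2. Apply sparsity with $s=L$. At least $3n/4$ vertices lose at most $4q/L$ colors. At each of them, every clique has at most $4q/L+L^{C_j}+1$ colors. So at least $3n/4$ vertices are $\beta^j$-wide for $d^j$.

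Next, let $u\in N(v)$ be $A$-wide for a distance $d$, with $A\le M$, and let $a\ne b$. With probability at least $0.99\,p(1-p)-o(1)\ge1/5$, a random context satisfies all of the following:

- $z\notin\{a,b\}$ and $d_u(b,z)\ge A/2$;
- among the neighbors other than $v$, the color $a$ appears and $b$ does not;
- $\omega[v\mapsto a]$ is regular.

On this event, changing $v$ from $a$ to $b$ just removes $b$ from the free set $F$. The cost is at least the resulting change in $\int d_u(b,\phi_u)\,d\rho$. For Metropolis, this change is $d_u(b,z)$. For heat-bath, it is $pq/|F|$ times the average of $d_u(b,c)$ over $c\in F\setminus\{b\}$. Both are at least $2A/5$.

Since $\theta\ge4/5$, a vertex $v$ with at least $\Delta/2$ neighbors that are $A$-wide satisfies
$$(\mathcal Td)_v(a,b)\ge\tfrac45\cdot\tfrac12\cdot\tfrac15\cdot\tfrac25A\ge A/32\qquad\text{for all }a\ne b.$$
In particular, $v$ is $(A/32)$-wide for $\mathcal Td$.

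For any set $U$ with $|U|\le n/4$, the eigenvalue bound gives
$$\sum_v\big(|N(v)\cap U|-\Delta|U|/n\big)^2\le9\Delta|U| .$$
So at most $144|U|/\Delta$ vertices have more than half of their neighbors in $U$. After five applications of $\mathcal T$, all but $(144/\Delta)^5n\le n/\Delta^4$ vertices have minimum distance at least $32^{-5}\beta^j\ge1$. ∎

Define
$$w_v=\sum_{i<I}d^i_v,\qquad \Phi(x,y)=\sum_vw_v(x_v,y_v),\qquad W=IM .$$
Each $w_v$ is a metric with values in $[1,W]$ on distinct colors. At a vertex that is not exceptional,
$$\sum_{i<I}d^{i+1}_v\ge w_v. \tag{5}$$

### 5.2 Typical Colorings

We next replace random contexts by the contexts of an actual coloring. Let $\eta=(\beta-1)/(10I)$. Call $v$ *typical* in $x$ if $|F_x(v)|\le(p+\eta)q$ and
$$\frac1\Delta\sum_{u\in U}\operatorname{cost}_{d^i}\big(u,\ x|_{N[u]},\ x|_{N[u]}[v\mapsto b]\big)\ge\frac{d^{i+1}_v(x_v,b)}\theta-\eta \tag{6}$$
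for every $i<I$, every $b\ne x_v$, and every $U\subseteq N(v)$ with $|U|\ge\Delta-L$. This property depends only on the ball of radius two around $v$. Call $x$ *typical* if all but $n/\Delta^4$ vertices are typical in it.

**Lemma 5.2.** A uniform proper coloring is typical with probability at least $1-e^{-c_1n}$, where $c_1>0$ depends only on $\Delta$ and $\varepsilon$.

*Proof.* First use the tree law, and condition on $x_v=a$. The bound on $|F_x(v)|$ fails with probability $e^{-\Omega(\Delta)}$, by bounded differences.

Fix $i$ and $b$. The costs in (6) are independent and lie in $[0,qM]$. Each context is distributed as $\omega[v\mapsto a]$ conditioned on $z\ne a$, which excludes an event of probability $1/q$. Let $\mu_1$ and $\mu_2$ be the means of $\min(\operatorname{cost},M)$ and of $\operatorname{cost}$ before this conditioning, averaged over $u\in N(v)$.

Suppose that $\mu_2\le L^3$. Then $d^{i+1}_v(a,b)/\theta\le\mu_1+1/L$. By Hoeffding's inequality, the truncated costs have average at least $\mu_1-\eta/2$, except with probability $e^{-\Omega(\Delta)}$. Dropping $L$ of them loses at most $LM/\Delta$, so (6) holds.

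Suppose instead that $\mu_2>L^3$. The sum of the costs has mean at least $\Delta(L^3-M)$. By the multiplicative Chernoff bound, it is at least $\Delta L^3/3$, except with probability $e^{-\Omega(L^3)}$. Dropping $L$ terms loses at most $2\Delta LM$. The remaining average exceeds $M/\theta$, so (6) holds again.

Take a union bound over $i$ and $b$, and apply Fact 3.1. A vertex $v$ is atypical with probability at most $\Delta^{-6}$, even given all colors at distance at least $R$ from $v$.

Partition $V$ into $k_0\le\Delta^{2R+1}$ classes, each consisting of vertices at pairwise distance more than $2R$. In a class $S$, the number of atypical vertices is dominated by $\operatorname{Bin}(|S|,\Delta^{-6})$. It exceeds $|S|\Delta^{-6}+n/(2k_0\Delta^4)$ with probability exponentially small in $n$. Summing over the classes finishes the proof. ∎

### 5.3 The Lower Bound

**Proposition 5.3.** Let $x$ be typical, and let $y$ be a proper coloring that differs from $x$ on a set $D$ with $n/\Delta^{3.5}\le|D|\le n/\Delta^3$. One shared-seed step satisfies
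$$\mathbb E[\Phi(x',y')]-\Phi(x,y)\ge\frac{(\beta-1)|D|}{10n}.$$

*Proof.* We add up the expected changes over the $n$ possible choices of the updated vertex.

*Losses.* Let $v\in D$ have colors $a,b$ in $x,y$, and let $\delta_v=|N(v)\cap D|$. A heat-bath update of $v$ loses at most $w_v(a,b)=mp\,w_v(a,b)$.

For Metropolis, use $w_v(x'_v,y'_v)\ge w_v(b,x'_v)-w_v(b,y'_v)$. The mean of the right side depends only on the two marginals. Since $|F_y(v)\setminus F_x(v)|\le\delta_v$, this mean is at least
$$\Big(1-\frac{|F_x(v)|}q\Big)w_v(a,b)-\frac{\delta_vW}q .$$
In both cases, a typical $v$ loses at most $m(p+\eta)w_v(a,b)+\delta_vW/q$. Any vertex loses at most $W$. Expansion gives $\sum_{v\in D}\delta_v\le12|D|$.

*Gains.* Updating a vertex outside $D$ cannot decrease $\Phi$. Call $v\in D$ *good* if it is typical, is not exceptional, and has at most $L$ neighbors that are not unique neighbors of $D$. The number of vertices of $D$ that are not good is at most
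$$2n/\Delta^4+12|D|/L=o(|D|).$$

If $u$ is a unique neighbor adjacent to $v$, its context in $y$ is $x|_{N[u]}[v\mapsto y_v]$. By (6), (1) and (5), the unique neighbors adjacent to a good vertex $v$ gain at least
$$m\lambda\sum_{i<I}\Big(\frac{d^{i+1}_v(x_v,y_v)}\theta-\eta\Big)\ge m\big(\beta p\,w_v(x_v,y_v)-I\eta\big).$$

Since $m\ge1$ and $w_v(x_v,y_v)\ge1$, the net contribution of a good vertex is at least
$$(\beta-1)p-(I+1)\eta-\frac{\delta_vW}q\ \ge\ 0.16(\beta-1)-\frac{\delta_vW}q .$$
Summing over $D$ gives at least $(0.16(\beta-1)-o(1))|D|$. ∎

*Proof of Theorem 1.4(a).* Let $\Phi_-=Wn/\Delta^{3.5}$ and $\Phi_+=n/\Delta^3$, and let $X_t,Y_t$ be the two runs.

Greedy coloring shows that there are at least $2^n$ proper colorings. A Hamming ball of radius $n/\Delta^3$ contains at most $(e\Delta^3q)^{n/\Delta^3}\le2^{n/2}$ of them. So $\Phi(X_0,Y_0)>\Phi_+$, except with probability $2^{-n/2}$.

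The run $X_t$ is stationary. By Lemma 5.2, it is typical at all times up to $T$, except with probability $(T+1)e^{-c_1n}$.

Suppose that $X_t$ is typical and $\Phi\in[\Phi_-,\Phi_+]$. Since $|D|\le\Phi\le W|D|$, Proposition 5.3 applies. The increment of $\Phi$ has mean at least $\gamma_1=(\beta-1)/(10\Delta^{3.5})$ and absolute value at most $W$. With $\zeta=\gamma_1/W^2$, the process $e^{-\zeta\Phi}$ is therefore a supermartingale while these conditions hold.

To fall below $\Phi_-$, the process must enter $[\Phi_+-W,\Phi_+]$ and then cross the whole interval without exceeding $\Phi_+$. By optional stopping, a crossing that starts at a given time, with $X$ typical throughout, has probability at most $\exp(-\zeta(\Phi_+-W-\Phi_-))$. This is exponentially small in $n$.

Take a union bound over starting times up to $T=e^{cn}$, with $c$ small enough. With probability at least $1-e^{-cn}$, we have $|D|\ge\Phi_-/W\ge n/\Delta^4$ throughout. ∎

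## 6 The Plain Implementations, Revisited

We now prove Theorem 1.4(b), following the burn-in strategy of [11, 22, 12]. Assume $q\ge(2+\varepsilon)\Delta$. We allow improper colorings, with the same update rules. We also use continuous time, with each vertex updated at rate one.

Let two runs be in states $x,y$ that differ on $D$, and put $s_u=|F_x(u)\triangle F_y(u)|$. After a plain update of $u$, they disagree at $u$ with probability at most
$$\mathbf 1[u\in D]\Big(1-\frac{|F_x(u)|}q\Big)+\frac{s_u}q\quad\text{(Metropolis)},\qquad\frac{s_u}{|F_x(u)|}\quad\text{(heat-bath)}. \tag{7}$$
Moreover,
$$\sum_us_u\le\sum_{v\in D}\sum_{u\in N(v)}\big(\mathbf 1[y_v\in F_x(u)]+\mathbf 1[x_v\in F_y(u)]\big). \tag{8}$$
If $q>4\Delta$, the bounds $|F_x(u)|\ge q-\Delta$ and $\sum_us_u\le2\Delta|D|$ already make $\mathbb E|D|$ decay at a constant rate. So assume $q\le4\Delta$.

### 6.1 Burn-In

Say that $x$ is *$\eta$-uniform at $v$* if $|F_x(v)|\ge(p-\eta)q$ and, for every color $b$, at most $(p+\eta)\Delta$ neighbors $u$ of $v$ have $b\notin x(N(u)\setminus\{v\})$. In this section, $\eta=\varepsilon/20$.

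**Lemma 6.1.** Let $\tau_0=(18/\varepsilon)\ln\Delta$. For any initial coloring and any $v$, the run is $\eta$-uniform at $v$ throughout the time interval $[\tau_0,\Delta]$, except with probability $e^{-\Omega(\Delta)}$.

*Proof.* Couple the run $X$ with a stationary run $X^*$ using Jerrum's coupling [18]. For heat-bath, this is the maximal coupling at the updated vertex. For Metropolis, it matches colors free only in $X$ with colors free only in $X^*$, as far as possible, and swaps matched proposals.

Let $\xi_u$ indicate a disagreement at $u$, and let $\delta_u=\sum_{v\in N(u)}\xi_v$. Put $\nu=1$ for Metropolis and $\nu=1/(1-\lambda)$ for heat-bath. A disagreement at $u$ appears at rate at most $\nu\delta_u/q$, and disappears at rate at least $\nu(1-\lambda-\delta_u/q)$.

Let $\alpha=\varepsilon/6$, let $P$ be the operator that averages over neighbors, and set
$$\mathcal A=\nu\big[(1+\alpha)\lambda P-(1-\alpha)(1-\lambda)\,\mathrm{Id}\big].$$
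For $0\le h\le\alpha$ we have $e^h-1\le(1+\alpha)h$ and $(1-\alpha)h\le1-e^{-h}\le h$. Hence, for $f\in[0,\alpha]^V$, the drift of $e^{\langle f,\xi\rangle}$ is at most $\langle\mathcal Af,\xi\rangle\,e^{\langle f,\xi\rangle}$.

The semigroup $e^{t\mathcal A}$ preserves nonnegativity. Its $\ell_1$ and $\ell_\infty$ operator norms are at most $e^{-(1-2\lambda-\alpha)t}\le e^{-\varepsilon t/6}$.

Let $B$ be the ball of radius two around $v$. Fix $t\ge\tau_0$, and put $f_s=e^{(t-s)\mathcal A}(\alpha\mathbf 1_B)$. Then $e^{\langle f_s,\xi(s)\rangle}$ is a supermartingale on $[0,t]$, so
$$\mathbb E\exp\Big(\alpha\sum_{u\in B}\xi_u(t)\Big)\le\exp\big(\alpha|B|e^{-\varepsilon t/6}\big)\le e .$$
Thus $X_t$ and $X^*_t$ differ on at most $\eta\Delta/4$ vertices of $B$, except with probability $e^{-\Omega(\Delta)}$.

Under the tree law, a coloring is $(\eta/2)$-uniform at $v$ except with probability $e^{-\Omega(\Delta)}$. This follows from bounded differences for the first condition, and from Hoeffding's inequality and a union bound over $b$ for the second. By Fact 3.1, the same holds for $X^*_t$.

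Apply these bounds on a grid of times with spacing $\Delta^{-3}$. Except with probability $e^{-\Omega(\Delta)}$, no grid interval contains more than $\eta\Delta/4$ updates in $B$. Changing one color in $B$ changes each count in the definition of uniformity by at most one. The lemma follows. ∎

### 6.2 Contraction

*Proof of Theorem 1.4(b).* Start two plain runs with a shared seed from colorings that differ only at $v_0$. Let $D_t$ be their set of disagreements.

Each disagreement infects each neighbor at rate at most $2/(q-\Delta)\le2/\Delta$. Comparison with a Yule process of rate $2$ gives
$$\mathbb E|D_t|\le e^{2t},\qquad \mathbb E|D_t|^2\le2e^{4t}.$$
A union bound over paths shows that disagreements reach distance $r$ by time $t$ with probability at most $(2t)^r/r!$.

Suppose that both runs are $\eta$-uniform on $D_t$ and its neighbors. By (7) and (8), the drift of $|D_t|$ is then at most $-\gamma|D_t|$, where
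$$\gamma=(p-\eta)-2\lambda(p+\eta)\ge\varepsilon/10 .$$

Put $\tau_1=\tau_0+(2\tau_0+2)/\gamma=O(\ln\Delta)$ and $r=\lceil\ln^2\Delta\rceil$. Let $\mathcal B$ be the event that one of the following happens:

- a disagreement reaches distance $r$ from $v_0$ by time $\tau_1$;
- during $[\tau_0,\tau_1]$, one of the runs fails to be $\eta$-uniform at a vertex within distance $r$ of $v_0$.

By the path bound and Lemma 6.1, $\mathbb P(\mathcal B)\le e^{-\ln^2\Delta}$ for large $\Delta$. Optional stopping and Cauchy–Schwarz give
$$\mathbb E|D_{\tau_1}|\le e^{2\tau_0}e^{-\gamma(\tau_1-\tau_0)}+\sqrt{2e^{4\tau_1}\,\mathbb P(\mathcal B)}\le\tfrac12 .$$

A shared seed couples all initial colorings at once. The triangle inequality therefore extends this contraction to every pair, as in path coupling [7]. Iterating gives $\mathbb E|D_t|\le n\,2^{-\lfloor t/\tau_1\rfloor}$.

So two runs merge by time $O(\ln n)$ with probability at least $1-1/(2n)$. A union bound over the $q^n$ initial colorings merges all runs by time $O(n\ln q)$ with the same probability. Finally, there are at most $2nt$ updates by time $t$, except with probability $e^{-nt/3}$. This converts both bounds to discrete steps. ∎

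## 7 Related Work

The notion of expected sensitivity and the verified analysis of Glauber dynamics come from Barthe et al. [3]. Later systems make quantitative coupling proofs more expressive [1, 2]. Our lower bound is semantic. It applies to any logic whose coupling shares the seed of a local implementation.

The bound $2\Delta$ is due to Jerrum [18]. On general graphs, couplings of the flip dynamics improved it to $11\Delta/6$ [24] and then to $1.809\Delta$ for large degree [8]. For large girth, the burn-in method reached $1.763\Delta$ and $1.489\Delta$ [11, 22, 12], and non-Markovian couplings reached $(1+\varepsilon)\Delta$ [14, 17]. Recent preprints establish rapid mixing on general graphs close to $\Delta$ [25, 26]. Theorem 1.4(a) is thus an obstruction to synchronizing runs, and not to mixing. Section 6 adapts the burn-in method, together with the idea of comparing with a stationary run [15], to a shared seed.

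The closest lower bound for colorings is by Ding, Liu, Yin and Zhou [10]. They give a bounding-chain algorithm for $(2.5+o(1))\Delta$ colors. They also exhibit neighbor lists of size two for which no local grand coupling keeps the expected list size at two when $q<2.5\Delta$. That is a one-step, worst-case obstruction to certifying coalescence, and it allows the update function to depend on the lists. Ours concerns coalescence itself, from typical states and over exponential time, but for a fixed update function. Neither result implies the other.

Chen et al. [9] identify a barrier for one-step couplings of the flip dynamics in Hamming distance. Kumar and Ramesh [21] show that all Markovian couplings can be slow for a rapidly mixing chain on matchings. Our last step is a drift argument of the same general kind as theirs. In statistical physics, Hinrichsen, Weitz and Domany [16] proposed asking whether damage spreads under all update rules for a given dynamics. Theorem 1.4 locates that boundary for local rules in our setting.

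The factor of two lost by correlated sampling is well known [6, 20], and Bavarian et al. [4] prove that it is unavoidable in the worst case. Their result concerns a single sample, so it does not exclude an implementation that is efficient on just the pairs it produces. Section 4 excludes this. The count of weak edges in Lemma 4.4 is a standard argument from graph sparsification [5].

## 8 Conclusion

For local implementations of Glauber dynamics on expanders of large degree and girth, shared seeds have a sharp threshold at $2\Delta$ colors. The plain implementations already attain it, and no local rewriting of the sampler lowers it.

We have not settled the case of update functions that read the whole coloring, or even a ball of radius two. Such a function can see several related disagreements at once, and the cycle arguments of §4 no longer apply directly. It is also open whether the plain implementations reach $2\Delta$ without the girth assumption. A third question is how much memory of earlier seeds an implementation needs in order to cross the threshold.

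## References

1. A. Aguirre, G. Barthe, J. Hsu, B. Kaminski, J.-P. Katoen, C. Matheja. A pre-expectation calculus for probabilistic sensitivity. POPL 2021.
2. M. Avanzini, G. Barthe, D. Davoli, B. Grégoire. A quantitative probabilistic relational Hoare logic. POPL 2025.
3. G. Barthe, T. Espitau, B. Grégoire, J. Hsu, P.-Y. Strub. Proving expected sensitivity of probabilistic programs. POPL 2018.
4. M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. Rivest, M. Sudan. Optimality of correlated sampling strategies. *Theory of Computing*, 2020.
5. A. Benczúr, D. Karger. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. STOC 1996.
6. A. Broder. On the resemblance and containment of documents. SEQUENCES 1997.
7. R. Bubley, M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. FOCS 1997.
8. C. Carlson, E. Vigoda. Flip dynamics for sampling colorings: improving $(11/6-\varepsilon)$ using a simple metric. arXiv:2407.04870.
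9. S. Chen, M. Delcourt, A. Moitra, G. Perarnau, L. Postle. Improved bounds for randomly sampling colorings via linear programming. SODA 2019.
10. T. Ding, H. Liu, Y. Yin, C. Zhou. Tight bounds for sampling $q$-colorings via coupling from the past. ICALP 2026.
11. M. Dyer, A. Frieze. Randomly coloring graphs with lower bounds on girth and maximum degree. *Random Structures & Algorithms*, 2003.
12. M. Dyer, A. Frieze, T. Hayes, E. Vigoda. Randomly coloring constant degree graphs. *Random Structures & Algorithms*, 2013.
13. J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 2008.
14. T. Hayes, E. Vigoda. A non-Markovian coupling for randomly sampling colorings. FOCS 2003.
15. T. Hayes, E. Vigoda. Coupling with the stationary distribution and improved sampling for colorings and independent sets. *Annals of Applied Probability*, 2006.
16. H. Hinrichsen, J. Weitz, E. Domany. An algorithm-independent definition of damage spreading: application to directed percolation. *Journal of Statistical Physics*, 1997.
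17. V. Jain, C. Mizgerd, E. Vigoda. Sampling colorings close to the maximum degree: non-Markovian coupling and local uniformity. arXiv:2604.11938.
18. M. Jerrum. A very simple algorithm for estimating the number of $k$-colorings of a low-degree graph. *Random Structures & Algorithms*, 1995.
19. J. Jonasson. Uniqueness of uniform random colorings of regular trees. *Statistics & Probability Letters*, 2002.
20. J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM*, 2002.
21. V. S. A. Kumar, H. Ramesh. Coupling vs. conductance for the Jerrum–Sinclair chain. *Random Structures & Algorithms*, 2001.
22. M. Molloy. The Glauber dynamics on colorings of a graph with high girth and maximum degree. *SIAM Journal on Computing*, 2004.
23. J. Propp, D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*, 1996.
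24. E. Vigoda. Improved bounds for sampling colorings. *Journal of Mathematical Physics*, 2000.
25. Optimal mixing of Glauber dynamics for multi-spin systems near the tree uniqueness threshold. arXiv:2612.26738.
26. The Glauber dynamics mixes rapidly on $(\Delta+2)$-colorings. arXiv:2612.51126.
27. B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European Journal of Combinatorics*, 1980.

## A Existence of the Graphs

Fix a large $\Delta$ and any $g\ge3$, and let $n\to\infty$ with $n\Delta$ even. The configuration model has no cycle shorter than $g$ with probability bounded away from zero [27]. Conditioned on this event, it is uniform among the $\Delta$-regular graphs of girth at least $g$. Friedman [13] shows that, for any fixed $\delta>0$, the nontrivial eigenvalues of a random $\Delta$-regular graph are at most $2\sqrt{\Delta-1}+\delta$ in absolute value with probability tending to one. It remains to check unique neighbors.

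Fix a set $S$ of size $s\le n/\Delta^3$, and expose the partners of its half-edges one at a time. An exposure is a *collision* if the partner belongs to $S$ or to a vertex already reached. Each exposure is a collision with conditional probability at most $2\Delta s/n$. So the probability of at least $6s$ collisions is at most
$$\binom{\Delta s}{6s}\Big(\frac{2\Delta s}n\Big)^{6s}\le\Big(\frac{\Delta^2s}n\Big)^{6s}\le\Big(\frac sn\Big)^{2s}.$$
A union bound over $S$ gives $\sum_{1\le s\le n/\Delta^3}(es/n)^s$, which tends to zero.

Each collision prevents at most two half-edges of $S$ from ending at unique neighbors. Hence, with probability tending to one, every such $S$ has at least $(\Delta-12)|S|$ unique neighbors. ∎
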